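# A DIRECT CONVERGENCE PROOF FOR LIPSCHITZ OUTER APPROXIMATION WITH CUT DROPPING

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Mayne and Polak minimize a Lipschitz function over a compact subset of $\mathbb{R}^n$ by an outer approximation algorithm which drops old cuts. Their main theorem states that, if the slope of the cuts is at least the Lipschitz constant, every accumulation point of the iterates is a global minimizer. We obtain this theorem from one inequality between pairs of iterates, with no auxiliary proposition and no argument by contradiction. The same reasoning covers their algorithm without dropping. It also proves their local theorem for convex feasible sets, and for general compact sets if the closed neighbourhood in its statement is replaced by an open one. An example shows that some such qualification is necessary.

## 1. INTRODUCTION

Let $f$ be a Lipschitz function which is to be minimized over a compact set $X \subset \mathbb{R}^n$. If $k$ is at least the Lipschitz constant, each evaluation $f(y)$ supplies a minorant, or cut, $x \mapsto f(y) - k\|x-y\|$. An outer approximation algorithm minimizes the maximum of its stored cuts, obtaining a point $x_i$ and a lower bound $w_i$ for the optimal value $f^0$, and then adds the cut at $x_i$. In one dimension the method is due to Piyavskii [1] and Shubert [2]. Rules for dropping cuts from algorithms of this general kind were developed by Topkis [3], Eaves and Zangwill [4], and Gonzaga and Polak [5]. Mayne and Polak [6] combined the two ideas. Their main result [6, Theorem 2] is that every accumulation point $x^*$ of the iterates remains globally optimal.

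The proof in [6] works by identifying the limit of the lower bounds. It passes to a subsequence on which both $x_i \to x^*$ and $w_i \to w^*$, and supposes that $w^* < f(x^*)$. It then finds an index beyond which no cut of the subsequence is dropped, and derives a contradiction. A separate proposition converts $w^* = f(x^*)$ into optimality. Ahmed, Cabral and Freitas Paulo da Costa [7, Section 2.2], who keep all cuts, also identify the limit of the approximate values first. The shortest route known to us when all cuts are kept is the estimate of Bouttier, Cesari, Ducoffe and Gerchinovitz [8, Section 3.1], which in our notation reads $f(x_j) \le f^0 + k\|x_i - x_j\|$ for $i > j$. Its proof requires the cut at $x_j$ to be present at iteration $i$.

The observation behind the present proof is that there is no need to show that any cut survives. The test which drops a cut itself certifies that the corresponding iterate is nearly optimal. Thus each iterate satisfies either the estimate of [8] or this certificate, and both give the theorem in the limit. The ingredients, namely the cut inequality and the dropping test, are those of [6]. The simplification comes from comparing both with the fixed number $f^0$, so that the limit of the $w_i$ never has to be considered.

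Section 2 recalls the algorithm and Section 3 proves the main theorem. The later sections are not needed for that proof: Section 4 applies the argument to local minimization, and Section 5 records three by-products.

## 2. THE ALGORITHM

Throughout, $\|\cdot\|$ is the maximum norm, $X \subset \mathbb{R}^n$ is non-empty and compact, and $f : X \to \mathbb{R}$ satisfies

$$|f(x) - f(y)| \le K\|x-y\| \quad \text{for all } x, y \in X. \tag{2.1}$$

Let $f^0 \triangleq \min\{f(x) \mid x \in X\}$. For $k \ge K$ and non-empty $Y \subset X$ put

$$\psi_Y(x) \triangleq \sup\{f(y) - k\|x-y\| \mid y \in Y\}. \tag{2.2}$$

By (2.1), $\psi_Y \le f$ on $X$. Dropping is governed by tolerances $\varepsilon_{i,j}$, of which we ask only that there be numbers $\hat\varepsilon_j$ with

$$\varepsilon_{i,j} \le \hat\varepsilon_j \ \text{ for all } i > j, \qquad \hat\varepsilon_j \to 0 \ \text{ as } j \to \infty. \tag{2.3}$$

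The conditions imposed in [6] include $\varepsilon_{i,j} \nearrow \hat\varepsilon_j$ as $i \to \infty$ and $\hat\varepsilon_j \searrow 0$, so they imply (2.3). The following is Algorithm 2 of [6].

**Algorithm 1**

Data: a non-empty discrete set $X_0 \subset X$; $k \ge K$; $\{\varepsilon_{i,j}\}$.

Step 0: Start with $i = 0$.

Step 1: Choose a minimizer $x_i$ of $\psi_{X_i}$ over $X$, and put $w_i = \psi_{X_i}(x_i)$.

Step 2: Form $X_{i+1} = \{x_i\} \cup \{x_j \in X_i \mid j < i,\ f(x_j) - w_j > \varepsilon_{i,j}\}$.

Step 3: Increase $i$ by one and return to Step 1. □

## 3. CONVERGENCE TO A GLOBAL MINIMUM

**Theorem 1** (Mayne and Polak [6, Theorem 2])

Let (2.1) and (2.3) hold, with $k \ge K$. If $x^*$ is an accumulation point of an infinite sequence $\{x_i\}$ produced by Algorithm 1, then $f(x^*) = f^0$.

**Proof**

Let $i > j$. If $x_j \in X_i$, then (2.2) gives

$$f(x_j) \le w_i + k\|x_i - x_j\|. \tag{3.1}$$

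Otherwise $x_j$, which entered $X_{j+1}$, has since failed the test in Step 2, and (2.3) gives

$$f(x_j) \le w_j + \hat\varepsilon_j. \tag{3.2}$$

Both $w_i$ and $w_j$ are minimum values of minorants of $f$, so neither exceeds $f^0$. In either case, therefore,

$$f(x_j) \le f^0 + \max\{k\|x_i - x_j\|,\ \hat\varepsilon_j\}. \tag{3.3}$$

Letting $j < i$ tend to infinity along a subsequence converging to $x^* \in X$ gives $f(x^*) \le f^0$. □

The proof is unchanged if Step 2 keeps additional points, such as the members of $X_0$. In particular it applies when nothing is dropped. In that case $\{w_i\}$ is non-decreasing, and (3.1) gives $f^0 - k\|x_i - x_j\| \le w_i \le f^0$ for all $i > j$. Taking $i$ and $j$ along a convergent subsequence shows that $w_i \nearrow f^0$. This proves both assertions of [6, Theorem 1].

## 4. CONVERGENCE TO A LOCAL MINIMUM

Inequalities (3.1) and (3.2) do not depend on how the iterates are chosen, and $f^0$ entered the proof only as an upper bound for the $w_i$. Any other bound will serve.

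**Proposition 1**

Let (2.1) and (2.3) hold. Let $\{x_i\}$ be any sequence in $X$, with $w_i = \psi_{X_i}(x_i)$ and with the sets $X_i$ formed by Step 2. If $x_i \to x^*$ along an infinite index set $I$, and $w_i \le c$ for all large $i \in I$, then $f(x^*) \le c$.

**Proof**

For large $j < i$ in $I$, one of (3.1) and (3.2) holds, so $f(x_j) \le c + \max\{k\|x_i - x_j\|, \hat\varepsilon_j\}$. Let $i$ and $j$ tend to infinity in $I$. □

For $\delta > 0$ write $N_\delta(x) \triangleq \{z \in X \mid \|z - x\| \le \delta\}$. The following is Algorithm 3 of [6].

**Algorithm 2**

Proceed as in Algorithm 1, with Step 1 replaced by

Step 1′: Choose $x_i \in X$ such that $\psi_{X_i}(x_i) \le \psi_{X_i}(z)$ for all $z \in N_\delta(x_i)$, and put $w_i = \psi_{X_i}(x_i)$. □

**Theorem 2**

Let (2.1) and (2.3) hold, with $k \ge K$, and let $x^*$ be an accumulation point of an infinite sequence produced by Algorithm 2. Then $f(x^*) \le f(z)$ for all $z \in X$ with $\|z - x^*\| < \delta$. If $X$ is convex, this holds for all $z \in N_\delta(x^*)$.

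**Proof**

Let $x_i \to x^*$ along $I$, and let $z \in X$ satisfy $\|z - x^*\| < \delta$. For large $i \in I$ we have $z \in N_\delta(x_i)$, whence $w_i \le \psi_{X_i}(z) \le f(z)$. Proposition 1 gives $f(x^*) \le f(z)$. If $X$ is convex and $z \in N_\delta(x^*)$, apply this to $x^* + t(z - x^*)$ and let $t \nearrow 1$. □

Theorem 3 of [6] asserts the conclusion on the closed neighbourhood $N_\delta(x^*)$ for every compact $X$. Its proof uses continuity of $x \mapsto \min\{f(z) \mid z \in N_\delta(x)\}$. For non-convex $X$ both this continuity and the conclusion can fail.

**Example**

In $\mathbb{R}^2$ let

$$p_i = (-1/2)^i\,(1,-1), \qquad A = \{0, p_0, p_1, \ldots\}, \qquad z = (2,2), \qquad X = A \cup \{z\}.$$

Let $f = 0$ on $A$ and $f(z) = -1$. Take $k = K = 1$, $\delta = 2$, $X_0 = \{p_1\}$ and $\varepsilon_{i,j} = 2^{-j} - 2^{-i}$. These data satisfy the hypotheses of [6].

Since $A$ has diameter $3/2$ and $\|p_i - z\| = 2 + 2^{-i}$, we have $N_\delta(p_i) = A$. For $Y \subset A$ we have $\psi_Y(x) = -\operatorname{dist}(x, Y)$. Hence Step 1′ may select $p_i$ whenever $X_i \subset A$ and $p_i$ is a point of $A$ farthest from $X_i$.

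We may therefore take $x_0 = p_0$, with $w_0 = -3/2$ and $X_1 = \{p_0\}$. Suppose inductively that $X_i = \{p_0, \ldots, p_{i-1}\}$, and that $x_j = p_j$ and $-w_j > 2^{-j}$ for $j < i$. For $j < i$,

$$\|p_i - p_j\| = 2^{-i}\,|1 - (-2)^{i-j}| \ge 3 \cdot 2^{-i},$$

with equality at $j = i-1$. Every point of $A \setminus X_i$ lies on the segment joining $p_{i-1}$ to $p_i$, and so is within $3 \cdot 2^{-i}$ of $X_i$. Thus we may take $x_i = p_i$, with $-w_i = 3 \cdot 2^{-i}$. No iterate is dropped, because $f(x_j) - w_j > 2^{-j} > \varepsilon_{i,j}$, and the induction continues.

The iterates converge to $x^* = 0$. However, $z \in N_\delta(x^*)$ and $f(z) < f(x^*)$. □

## 5. FURTHER CONSEQUENCES

We return to Algorithm 1, with tolerances satisfying (2.3).

*The lower bounds converge.* Although it was not needed above, $w_i \to f^0$ even when cuts are dropped. Otherwise there would be a $c < f^0$ with $w_i \le c$ for infinitely many $i$. By compactness the corresponding iterates would have an accumulation point $x^*$, and Proposition 1 would give $f(x^*) \le c < f^0$.

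*Poor iterates can be counted.* Let $k, \eta > 0$, let $X$ lie in a cube of side $D > 0$ with edges parallel to the axes, and let $\hat\varepsilon_j \le \eta$ for $j \ge J$. Then $f(x_j) > f^0 + \eta$ for at most

$$J + \lceil kD/\eta \rceil^n \tag{5.1}$$

indices $j$. Indeed, by (3.3) any two such indices $i > j \ge J$ satisfy $\|x_i - x_j\| > \eta/k$, while $X$ is covered by $\lceil kD/\eta \rceil^n$ cubes of diameter at most $\eta/k$. This is a packing argument of the kind used in [8]; dropping adds only the term $J$.

*The condition on $k$ can be weakened.* In Theorem 1, condition (2.1) with $k \ge K$ may be replaced by the assumption that $f$ is lower semi-continuous and that, for one global minimizer $\hat x$ and the chosen $k \ge 0$,

$$f(y) \le f(\hat x) + k\|y - \hat x\| \quad \text{for all } y \in X. \tag{5.2}$$

Condition (5.2) is the one used in [8] without dropping. It gives $w_i \le \psi_{X_i}(\hat x) \le f^0$, so (3.3) still holds, and lower semi-continuity suffices for the passage to the limit.

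## 6. CONCLUSIONS

A retained cut bounds the error $f(x_j) - f^0$ by $k$ times the distance from $x_j$ to the current iterate. A dropped cut bounds it by the dropping tolerance. The main theorem of [6] follows at once from these two facts, under weaker conditions on the tolerances than those originally imposed. The argument concerns the iterates only, and says nothing about the cost of solving the subproblem in Step 1.
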